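\documentclass{llncs}

\usepackage{amsmath,amssymb,booktabs}

\newcommand{\R}{\mathcal{R}}
\newcommand{\Rbird}{\R_{\mathit{bird}}}
\newcommand{\Rsep}{\R_{\mathit{sep}}}
\newcommand{\OP}{\mathit{OP}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\nm}{\mathrel{{|}\mkern-3.5mu{\sim}}}
\newcommand{\lw}{<^{\mathsf{w}}_{\R}}
\newcommand{\infW}{\nm^{\mathsf{w}}_{\R}}
\newcommand{\infC}{\nm^{c}_{\R}}
\newcommand{\infZ}{\nm^{Z}_{\R}}
\newcommand{\infS}{\nm^{\sigma}_{\R}}
\newcommand{\ver}{\mathsf{v}}
\newcommand{\fal}{\mathsf{f}}

\title{A Short Proof that System W Extends\\
Skeptical c-Inference, System Z,\\ and Structural Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
System~W draws nonmonotonic inferences from a finite, consistent set of
propositional conditionals. By a theorem of Komo and Beierle, it captures
skeptical c-inference, system~Z, and structural inference, and each of these
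inclusions is strict for some knowledge base. We give a short, self-contained
proof. The difficult inclusion, that of c-inference, is reduced to comparing
two binary numbers: we sort the conditionals and give them the impacts
$1,2,4,\ldots$ in this order. A single query to a knowledge base with two
variables and three conditionals shows that all three inclusions can be strict.
The argument also characterizes system~W as skeptical inference over the
c-representations obtained by sorting.
\end{abstract}

\section{Introduction}\label{sec_intro}

A central task of nonmonotonic reasoning is to decide what follows from a
knowledge base $\R$ of defeasible rules. System~Z \cite{Pearl90,GP96} answers
this question with one ranking of the possible worlds, which it derives from
a partition of $\R$ into layers. Skeptical c-inference \cite{BEKK18} consults
all c-representations \cite{KI01,KI04}, that is, all ranking models of $\R$
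that charge a fixed impact for each falsified rule. Structural inference
\cite{KIE14} compares the sets of falsified rules by inclusion.

Komo and Beierle \cite{KB20,KB22} introduced system~W, which compares the sets
of falsified rules layer by layer. It has since been shown to satisfy syntax
splitting \cite{HB22} and has been extended to infeasible worlds
\cite{HBKM23}. The main theorem of \cite{KB20}, Proposition~6 there, says that
system~W captures the three inference relations above for every consistent
$\R$, and that it exceeds each of them for some $\R$.

The difficulty of this theorem lies in the claim about c-inference. In
\cite[Proposition~2]{KB20}, a world $\omega'$ and a set $\Omega_V$ of worlds
not preferred to $\omega'$ are given, and a c-representation is sought that
ranks no member of $\Omega_V$ below $\omega'$. The argument outlined there has
two steps. First, a constraint system describing the c-representations is
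satisfied whenever each impact exceeds the sum of the impacts in the lower
layers. Second, such impacts can be chosen to meet the inequalities for all
members of $\Omega_V$ at once. The proofs of both steps, including the choice
of the impacts, are deferred to a full version. We did not have access to the
text of the journal article \cite{KB22}, so our comparisons refer to the
argument in \cite{KB20}.

For finite, consistent knowledge bases, this paper contributes the following:
\begin{itemize}
\item We prove that system~W captures c-inference by writing the required
c-representation down. Its impacts are always $1,2,4,\ldots$; only their order
depends on $\omega'$, and nothing depends on $\Omega_V$. The proof needs no
constraint system, no induction over the layers, and no case distinction
between the ways in which a world can fail to be preferred to $\omega'$.
\item We replace the three separating examples of \cite{KB20} by one example
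with four worlds. It gives a system~W inference that none of the other three
relations licenses.
\item As a by-product, we show that system~W is exactly skeptical inference
over the c-representations used in the proof.
\end{itemize}

The ingredients have a history. Our Lemma~\ref{lem_crep} is a special case of
the first step above, proved here directly from tolerance, and the two easy
inclusions are obtained as in \cite{KB20}. Refining layered priorities to total
orders goes back to Brewka's preferred subtheories \cite{Brewka89}; see
\cite{BCDLP93} for the corresponding inclusion-based preference. Our
Lemma~\ref{lem_sort} adapts this idea to ranks of worlds. Boutilier
\cite{Boutilier92} had already combined preferred subtheories with the layers
of system~Z (cf.\ the account in \cite{Tan94}). Encoding priorities by rapidly
growing additive weights is folklore, and impacts of size $2^{n-1}$ for $n$
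conditionals occur in \cite{KB20b}. Our point is that, put together, these
devices leave almost nothing to prove.

Section~\ref{sec_prelim} fixes the definitions. Section~\ref{sec_binary}
contains the construction and the two lemmas about it. The theorem is derived
in Section~\ref{sec_w}, and Section~\ref{sec_concl} concludes.

\section{Conditionals, Ranking Functions, and Inference}\label{sec_prelim}

Let $\Omega$ be the set of worlds (interpretations) over a finite propositional
alphabet, and let $\Omega_A$ be the set of worlds satisfying the formula $A$.
We write $AB$ for $A\wedge B$ and $\ol{A}$ for $\neg A$. A \emph{conditional}
$(B|A)$ is \emph{verified} by the worlds in $\Omega_{AB}$ and \emph{falsified}
by those in $\Omega_{A\ol{B}}$. A \emph{knowledge base} $\R$ is a finite set of
conditionals, and $\xi(\omega)$ denotes the set of its members that $\omega$
falsifies.

A \emph{ranking function} \cite{Spohn88} is a map
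$\kappa:\Omega\to\mathbb{N}_0\cup\{\infty\}$ that takes the value $0$. Put
$\kappa(A)=\min\{\kappa(\omega)\mid\omega\in\Omega_A\}$, where
$\min\emptyset=\infty$. We say that $\kappa$ \emph{accepts} $\R$ if
$\kappa(AB)<\kappa(A\ol{B})$ for all $(B|A)\in\R$, and that $\R$ is
\emph{consistent} if some ranking function accepts it. We write
$A\nm^{\kappa}B$ if $A\equiv\bot$ or $\kappa(AB)<\kappa(A\ol{B})$. If $\kappa$
takes only finite values, as all ranking functions used for inference below do,
then
\begin{equation}\label{eq_kappa}
A\nm^{\kappa}B \quad\text{iff}\quad
\forall\omega'\in\Omega_{A\ol{B}}\;\exists\omega\in\Omega_{AB}\;\;
\kappa(\omega)<\kappa(\omega').
\end{equation}
Indeed, both sides hold if $\Omega_{A\ol{B}}=\emptyset$, and otherwise both say
$\kappa(AB)<\kappa(A\ol{B})$.

A set $S$ of conditionals \emph{tolerates} a conditional if some world verifies
that conditional and falsifies no member of $S$. For consistent $\R$, the
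\emph{ordered partition} $\OP(\R)=(\R_0,\ldots,\R_k)$ \cite{Pearl90,GP96} is
formed as follows: as long as $S=\R\setminus\bigcup_{l<j}\R_l$ is nonempty,
$\R_j$ consists of the members of $S$ that $S$ tolerates.\footnote{This
exhausts $\R$, by the usual argument. Let $\kappa$ accept $\R$, and let $\omega$
have least rank among the worlds satisfying the antecedent of some member of
$S$. If $\omega$ falsified $(B|A)\in S$, then $\kappa(AB)<\kappa(\omega)$,
contrary to minimality. So $\omega$ falsifies no member of $S$ and verifies at
least one, whence $\R_j\neq\emptyset$.}
We call the sets $\R_j$ \emph{layers}, write $Z(r)=j$ for $r\in\R_j$, and put
$\xi^j(\omega)=\xi(\omega)\cap\R_j$. In the next four definitions, $\R$ is a
consistent knowledge base and $A,B$ are formulas.

\begin{definition}[system Z \cite{Pearl90,GP96}]
Let $\kappa^Z(\omega)=0$ if $\xi(\omega)=\emptyset$, and
$\kappa^Z(\omega)=1+\max\{Z(r)\mid r\in\xi(\omega)\}$ otherwise. Then
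$A\infZ B$ iff $A\nm^{\kappa^Z}B$.
\end{definition}

\begin{definition}[c-representation, c-inference \cite{KI01,BEKK18}]
A \emph{c-representation} of $\R$ is a ranking function that accepts $\R$ and
has the form $\kappa(\omega)=\sum_{r\in\xi(\omega)}\eta_r$ with \emph{impacts}
$\eta_r\in\mathbb{N}_0$. We put $A\infC B$ iff $A\nm^{\kappa}B$ for every
c-representation $\kappa$ of $\R$.
\end{definition}

\begin{definition}[structural inference \cite{KIE14}]
We put $A\infS B$ iff for every $\omega'\in\Omega_{A\ol{B}}$ there is an
$\omega\in\Omega_{AB}$ with $\xi(\omega)\subsetneq\xi(\omega')$.
\end{definition}

\begin{definition}[preferred structure, system W \cite{KB20}]
We put $\omega\lw\omega'$ iff there is an $m\in\{0,\ldots,k\}$ with
\begin{equation}\label{eq_pref}
\xi^m(\omega)\subsetneq\xi^m(\omega')
\quad\text{and}\quad
\xi^j(\omega)=\xi^j(\omega')\ \text{ for } m<j\leq k.
\end{equation}
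Then $A\infW B$ iff for every $\omega'\in\Omega_{A\ol{B}}$ there is an
$\omega\in\Omega_{AB}$ with $\omega\lw\omega'$.
\end{definition}

\section{Binary c-Representations}\label{sec_binary}

Throughout this section, $\R$ is a consistent knowledge base with $n$
conditionals. We list the conditionals layer by layer and read the set
$\xi(\omega)$ as a binary number.

\begin{definition}[layered enumeration, $\kappa_e$]
A \emph{layered enumeration} of $\R$ is a list $e=(r_1,\ldots,r_n)$ of all its
conditionals with $Z(r_1)\leq\cdots\leq Z(r_n)$. For such a list, let
\[
\kappa_e(\omega)=\sum_{i\,:\,r_i\in\xi(\omega)}2^{i-1}.
\]
\end{definition}

Say that two worlds \emph{agree} on a conditional if both falsify it or neither
does. Since $1+2+\cdots+2^{i-2}<2^{i-1}$, binary numbers are compared at the
highest digit where they differ:
\begin{equation}\label{eq_binary}
\kappa_e(\omega)<\kappa_e(\omega')\quad\text{iff}\quad
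\begin{array}[t]{l}
\text{there is an } r_i\in\xi(\omega')\setminus\xi(\omega)\text{ such that}\\
\omega\text{ and }\omega'\text{ agree on } r_{i+1},\ldots,r_n.
\end{array}
\end{equation}

\begin{lemma}\label{lem_crep}
For every layered enumeration $e$ of $\R$, the function $\kappa_e$ is a
c-representation of $\R$.
\end{lemma}

\begin{proof}
Let $r_i=(B_i|A_i)$. The union of the layers from $Z(r_i)$ upwards tolerates
$r_i$ and contains $r_i,\ldots,r_n$. So some world verifies $r_i$ and falsifies
none of $r_i,\ldots,r_n$, which gives
\[
\kappa_e(A_iB_i)\;\leq\;2^{i-1}-1\;<\;2^{i-1}\;\leq\;\kappa_e(A_i\ol{B_i}).
\]
The case $i=1$ also provides a world of rank $0$; if $n=0$, every world has
rank~$0$.\qed
\end{proof}

We call the functions $\kappa_e$ the \emph{binary c-representations} of $\R$.
The order inside each layer is still free, and the key step is to fit it to a
given world.

\begin{lemma}\label{lem_sort}
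For every world $\omega'$ there is a layered enumeration $e$ of $\R$ such that,
for all worlds $\omega$,
\[
\kappa_e(\omega)<\kappa_e(\omega')\quad\text{implies}\quad\omega\lw\omega'.
\]
\end{lemma}

\begin{proof}
Within each layer, list the conditionals falsified by $\omega'$ first. Suppose
that $\kappa_e(\omega)<\kappa_e(\omega')$, take
$r_i\in\xi(\omega')\setminus\xi(\omega)$ as in \eqref{eq_binary}, and let
$m=Z(r_i)$. The two worlds agree on everything listed after $r_i$. This
includes all higher layers, so $\xi^j(\omega)=\xi^j(\omega')$ for $j>m$. By the
choice of $e$, it also includes $\R_m\setminus\xi(\omega')$, so
$\xi^m(\omega)\subseteq\xi^m(\omega')$. The conditional $r_i$ makes this
inclusion strict, and \eqref{eq_pref} holds.\qed
\end{proof}

Thus $\kappa_e(\omega')\leq\kappa_e(\omega)$ holds simultaneously for all
worlds $\omega$ that are not preferred to $\omega'$. In other words,
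$\kappa_e$ is a c-representation of the kind sought in
\cite[Proposition~2]{KB20}, whichever set $\Omega_V$ of such worlds is given.

\begin{example}[$\Rbird$]
The penguin knowledge base $\Rbird$ used in \cite{KB20} has the layers
$\R_0=\{(f|b)\}$ and $\R_1=\{(\ol{f}|p),(\ol{f}|bp),(b|p)\}$. The world
$\omega'=p\,\ol{b}\,\ol{f}$ falsifies only $(b|p)$. We therefore give the
impacts $1,2,4,8$ to $(f|b)$, $(b|p)$, $(\ol{f}|p)$, $(\ol{f}|bp)$, in this
order. Then $\omega'$ has rank $2$. The worlds of smaller rank falsify nothing
in $\R_1$ and so are preferred to $\omega'$. The order matters: with $(b|p)$
listed last, $\omega'$ would have rank $8$ and $p\,b\,f$ would have rank $6$,
although $p\,b\,f$ is not preferred to $\omega'$.
\end{example}

\section{The Inferences Captured by System W}\label{sec_w}

The inclusion of c-inference now follows by putting the two lemmas together.

\begin{proposition}[c-inference]\label{prop_c}
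If $\R$ is consistent, then $A\infC B$ implies $A\infW B$.
\end{proposition}

\begin{proof}
Let $A\infC B$ and $\omega'\in\Omega_{A\ol{B}}$, and choose $e$ for $\omega'$ by
Lemma~\ref{lem_sort}. By Lemma~\ref{lem_crep}, we have $A\nm^{\kappa_e}B$. So
\eqref{eq_kappa} gives an $\omega\in\Omega_{AB}$ with
$\kappa_e(\omega)<\kappa_e(\omega')$, and hence $\omega\lw\omega'$.\qed
\end{proof}

For the other two inference relations, it is enough to compare the underlying
orders on worlds.

\begin{proposition}[system Z and structural inference]\label{prop_zs}
If $\R$ is consistent, then each of $A\infZ B$ and $A\infS B$ implies
$A\infW B$.
\end{proposition}

\begin{proof}
By \eqref{eq_kappa} and the definitions, it suffices to derive \eqref{eq_pref}
from each of $\kappa^Z(\omega)<\kappa^Z(\omega')$ and
$\xi(\omega)\subsetneq\xi(\omega')$. In the first case, take
$m=\kappa^Z(\omega')-1$. Neither world falsifies anything above layer $m$, and
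$\xi^m(\omega)=\emptyset\neq\xi^m(\omega')$. In the second case,
$\xi^j(\omega)\subseteq\xi^j(\omega')$ for all $j$, and we take for $m$ the
largest index at which the inclusion is strict.\qed
\end{proof}

We arrive at the theorem of Komo and Beierle \cite[Proposition~6]{KB20}, with
one witness in place of three for strictness.

\begin{theorem}[system W]\label{thm_main}
Every consistent knowledge base $\R$ satisfies
\begin{equation}\label{eq_main}
{\infC}\;\cup\;{\infZ}\;\cup\;{\infS}\;\;\subseteq\;\;{\infW}.
\end{equation}
There is a consistent knowledge base for which \eqref{eq_main} is strict. For
this knowledge base, in particular, system~W strictly extends each of the three
relations.
\end{theorem}

\begin{proof}
Propositions~\ref{prop_c} and~\ref{prop_zs} give \eqref{eq_main}. For
strictness, consider the knowledge base $\Rsep=\{s,t,u\}$ over the alphabet
$\{a,b\}$ shown in Table~\ref{tab_sep}. The only world that falsifies nothing
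is $\ol{a}\,\ol{b}$, and it verifies only $s$. The world $\ol{a}\,b$ verifies
both $t$ and $u$. Hence the layers are $\{s\}$ and $\{t,u\}$, and we read off
that $\kappa^Z(\omega)=|\xi(\omega)|$ for all four worlds. This function
accepts $s$, $t$, and $u$, because $0<1$, $1<2$, and $1<2$, respectively. So
$\Rsep$ is consistent, and $\kappa^Z$ is also its c-representation with all
impacts equal to $1$.

Whether $b$ follows from $a$ depends on the two worlds $a\,b$ and $a\,\ol{b}$,
for which
\[
\xi(a\,b)=\{s,t\},\qquad \xi(a\,\ol{b})=\{t,u\}.
\]
In the top layer we have $\{t\}\subsetneq\{t,u\}$, so system~W infers $b$ from
$a$. Both worlds have $\kappa^Z$-rank $2$, so neither system~Z nor c-inference
does. Structural inference does not either, since
$\{s,t\}\not\subseteq\{t,u\}$.\qed
\end{proof}

\begin{table}[tb]
\centering
\begin{tabular}{l@{\qquad}c@{\qquad}c@{\qquad}c@{\qquad}c}
\toprule
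$\omega$ & $\ol{a}\,\ol{b}$ & $\ol{a}\,b$ & $a\,b$ & $a\,\ol{b}$\\
\midrule
$s=(\ol{b}\,|\,\top)$     & $\ver$ & $\fal$ & $\fal$ & $\ver$\\
$t=(\ol{a}\,|\,a\vee b)$  & $-$    & $\ver$ & $\fal$ & $\fal$\\
$u=(b\,|\,a\vee b)$       & $-$    & $\ver$ & $\ver$ & $\fal$\\
\midrule
$\kappa^Z(\omega)=|\xi(\omega)|$ & $0$ & $1$ & $2$ & $2$\\
\bottomrule
\end{tabular}
\medskip
\caption{The knowledge base $\Rsep$. An entry tells whether the world verifies
($\ver$) the conditional, falsifies it ($\fal$), or does neither ($-$).}
\label{tab_sep}
\end{table}

This completes the proof of the theorem. With one more observation, the same
argument describes system~W exactly.

\begin{proposition}[system W as skeptical inference]\label{prop_char}
Let $\R$ be consistent, and let $e$ range over the layered enumerations of
$\R$. Then
\begin{align}
\omega\lw\omega' &\quad\text{iff}\quad
\kappa_e(\omega)<\kappa_e(\omega')\text{ for all } e,\label{eq_char_order}\\
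A\infW B &\quad\text{iff}\quad
A\nm^{\kappa_e}B\text{ for all } e.\label{eq_char_inf}
\end{align}
\end{proposition}

\begin{proof}
Let $\omega\lw\omega'$, with $m$ as in \eqref{eq_pref}. In any $e$, the last
conditional on which the two worlds disagree lies in $\R_m$, and therefore in
$\xi(\omega')\setminus\xi(\omega)$. So $\kappa_e(\omega)<\kappa_e(\omega')$ by
\eqref{eq_binary}. This proves \eqref{eq_char_order} from left to right and,
by \eqref{eq_kappa}, also \eqref{eq_char_inf} from left to right. The converse
in \eqref{eq_char_order} follows from Lemma~\ref{lem_sort}. The converse in
\eqref{eq_char_inf} is given by the proof of Proposition~\ref{prop_c}, which
uses only binary c-representations.\qed
\end{proof}

Two further results of \cite{KB20} can be read off. By \eqref{eq_char_order},
$\lw$ is an intersection of strict partial orders and hence is one itself. By
\eqref{eq_char_inf}, system~W satisfies system~P, since each $\nm^{\kappa_e}$
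does \cite{KLM90} and closure under the rules of system~P is preserved by
intersections.

\section{Conclusions and Future Work}\label{sec_concl}

For finite, consistent propositional knowledge bases, we have proved from the
definitions that system~W captures skeptical c-inference, system~Z, and
structural inference, and that it can exceed all three on the same query. The
first inclusion has a simple explanation: c-inference consults all
c-representations, whereas system~W consults only the binary ones. It remains
to be seen whether this description also shortens the proofs of other
properties of system~W, such as syntax splitting \cite{HB22}, and how it
carries over to knowledge bases with infeasible worlds \cite{HBKM23}, which we
have not treated.

\begin{thebibliography}{99}

\bibitem{BEKK18}
Beierle, C., Eichhorn, C., Kern-Isberner, G., Kutsch, S.: Properties of
skeptical c-inference for conditional knowledge bases and its realization as a
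constraint satisfaction problem. Ann. Math. Artif. Intell. 83(3--4), 247--275
(2018)

\bibitem{BCDLP93}
Benferhat, S., Cayrol, C., Dubois, D., Lang, J., Prade, H.: Inconsistency
management and prioritized syntax-based entailment. In: Proc. IJCAI (1993)

\bibitem{Boutilier92}
Boutilier, C.: What is a default priority? In: Proc. Canadian Conference on
Artificial Intelligence, pp. 140--147 (1992)

\bibitem{Brewka89}
Brewka, G.: Preferred subtheories: An extended logical framework for default
reasoning. In: Proc. IJCAI, pp. 1043--1048 (1989)

\bibitem{GP96}
Goldszmidt, M., Pearl, J.: Qualitative probabilities for default reasoning,
belief revision, and causal modeling. Artif. Intell. 84(1--2), 57--112 (1996)

\bibitem{HB22}
Haldimann, J., Beierle, C.: Inference with system W satisfies syntax splitting.
In: Proc. KR (2022). arXiv:2202.05511

\bibitem{HBKM23}
Haldimann, J., Beierle, C., Kern-Isberner, G., Meyer, T.: Conditionals,
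infeasible worlds, and reasoning with system W. In: Proc. FLAIRS (2023)

\bibitem{KI01}
Kern-Isberner, G.: Conditionals in Nonmonotonic Reasoning and Belief Revision.
LNCS, vol. 2087. Springer (2001)

\bibitem{KI04}
Kern-Isberner, G.: A thorough axiomatization of a principle of conditional
preservation in belief revision. Ann. Math. Artif. Intell. 40(1--2), 127--164
(2004)

\bibitem{KIE14}
Kern-Isberner, G., Eichhorn, C.: Structural inference from conditional
knowledge bases. Studia Logica 102(4), 751--769 (2014)

\bibitem{KB20}
Komo, C., Beierle, C.: Nonmonotonic inferences with qualitative conditionals
based on preferred structures on worlds. arXiv:2005.12713 (2020)

\bibitem{KB20b}
Komo, C., Beierle, C.: Upper and lower bounds for finite domain constraints to
realize skeptical c-inference over conditional knowledge bases. In: Proc. ISAIM
(2020)

\bibitem{KB22}
Komo, C., Beierle, C.: Nonmonotonic reasoning from conditional knowledge bases
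with system W. Ann. Math. Artif. Intell. 90(1), 107--144 (2022)

\bibitem{KLM90}
Kraus, S., Lehmann, D., Magidor, M.: Nonmonotonic reasoning, preferential
models and cumulative logics. Artif. Intell. 44(1--2), 167--207 (1990)

\bibitem{Pearl90}
Pearl, J.: System Z: A natural ordering of defaults with tractable applications
to nonmonotonic reasoning. In: Proc. TARK, pp. 121--135 (1990)

\bibitem{Spohn88}
Spohn, W.: Ordinal conditional functions: A dynamic theory of epistemic states.
In: Causation in Decision, Belief Change, and Statistics, vol. 2, pp. 105--134.
Kluwer (1988)

\bibitem{Tan94}
Tan, S.-W.: Exceptional subclasses in qualitative probability. In: Proc. UAI
(1994). arXiv:1302.6848

\end{thebibliography}

\end{document}
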